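\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\erf}{erf}

\title{A Short Proof of Adaptive and Dynamic Regret Bounds\\ for Smoothed Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ZJYY22} proved that, in smoothed online convex optimization with switching weight $\lambda$, one algorithm can guarantee $O(\sqrt{(1+\lambda)\tau(1+P)\log T})$ regret on every interval of length $\tau$, against every comparator sequence of path-length $P$. We give a short and self-contained proof of this result. It uses a simpler algorithm, which averages copies of online gradient descent with multiplicative weights that never fall below one. The average moves by at most a constant times the weighted mean of the step sizes. Charging each copy a fixed toll proportional to its step size therefore pays for the whole switching cost. The argument gives the stronger bound $O(\sqrt{(1+\lambda)\tau(\log T+P)})$, with smaller constants and one gradient per round. A separate short argument recovers the guarantee for the original algorithm.
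\end{abstract}

\section{Introduction}
Smoothed online convex optimization (SOCO) is the variant of online convex optimization (OCO) in which the learner pays for moving. In round $t=1,\ldots,T$, the learner picks $\w_t$ in a convex set $\W$ of diameter at most $D$, and then sees a convex loss $f_t$ whose gradients have norm at most $G$. It pays the hitting cost $f_t(\w_t)$ and the switching cost $\lambda G\|\w_t-\w_{t+1}\|$, where $\lambda\ge0$ is given and the norm is Euclidean. For an interval $[r,s]\subseteq[T]$ of length $\tau=s-r+1$ and comparators $\bu_r,\ldots,\bu_s\in\W$, define
\[
R_{r,s}=\sum_{t=r}^s\big(f_t(\w_t)+\lambda G\|\w_t-\w_{t+1}\|-f_t(\bu_t)\big),
\qquad
P_{r,s}=\sum_{t=r}^{s-1}\|\bu_t-\bu_{t+1}\|.
\]
Fixed comparators on all intervals give \emph{adaptive regret with switching cost}, and moving comparators on $[1,T]$ give \emph{dynamic regret with switching cost}.

The main result of \citet[Section 3.3]{ZJYY22} is that both can be controlled at once. Provided $T\ge\max(\sqrt\lambda\log_2T,e)$, their algorithm, smoothed OGD, satisfies
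\begin{equation}\label{eqn:source}
R_{r,s}\le 2GD\sqrt{(1+\lambda)\tau(1+2P_{r,s}/D)}+C\,GD\max(\sqrt\lambda,1)\sqrt{\tau(1+2P_{r,s}/D)\log T}
\end{equation}
for all intervals and comparators, with $C=120$ in general and $C=113$ for a fixed comparator.\footnote{Their path-length has one more nonnegative term, so a bound in terms of ours implies the same bound in terms of theirs. Throughout, $\log$ is the natural logarithm.}

We know of two routes to a bound of this kind. \citet{ZJYY22} merge copies of online gradient descent (OGD) along a chain of Discounted-Normal-Predictors. Their proof needs a potential built from the error function, a derivative estimate from \citet{DM19}, a comparison between two updating rules, and an induction showing that every link of the chain moves slowly. \citet{JEQZ26} treat the more general case of time-varying $\lambda$, up to logarithmic factors. They combine geometric covering intervals, a parameter-free algorithm for sleeping experts with movement costs, and adaptive blocking. In both proofs, the central task is to solve an experts problem that has a switching cost of its own.

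We show that this task can be avoided. Give the $i$-th copy of OGD a single number $\eta_i$, which serves both as its normalized step size and as the learning rate of its weight. In each round, its position then changes by $O(\eta_i)D$ and its weight by a factor $1+O(\eta_i)$. If the copies are averaged with probabilities $p_{t,i}$, it follows that
\[
\|\w_t-\w_{t+1}\|\le 3D\sum_i p_{t,i}\eta_i .
\]
The right side is \emph{linear} in $p_t$. It can therefore be treated as part of the experts' losses, which leaves an ordinary experts problem. This has three benefits.
\begin{enumerate}
\item The proof, given in full in Section~\ref{sec:analysis}, is elementary and relies on no earlier regret bound. The only potential for the meta-algorithm is the sum of the weights. There are no special functions, chains of combiners, sleeping experts, restarts or blocks.
\item The bound improves to $7GD\sqrt{(1+\lambda)\tau(\log(4T)+P_{r,s}/D)}$ for all $T\ge1$ and $\lambda\ge0$, so the logarithm no longer multiplies the path-length. For $T\ge e$ this implies (\ref{eqn:source}) with $C=16$.
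\item The algorithm keeps $O(\log T)$ copies of OGD, and queries one gradient and no function values per round.
\end{enumerate}

This proof attains (\ref{eqn:source}) with a different algorithm. To cover the original statement word for word, Appendix~\ref{app:sogd} also proves (\ref{eqn:source}) for smoothed OGD itself, with $C=88$. The main proof does not depend on the appendix.

\section{Related Work}
We describe the closest results and the sources of the ideas that we use.

\subsection{Online Convex Optimization (OCO)}
OGD and its path-length bound are due to \citet{Z03}. \citet{ZLZ18} reach the optimal dynamic regret by aggregating OGD over a geometric grid of step sizes, and observe that all copies can share one gradient. We use the same kind of pool. Adaptive regret was introduced by \citet{HS07} and refined by \citet{DGS15}, and the rate $O(\sqrt{\tau\log T})$ is due to \citet{JOWW17}. Without switching costs, \citet{ZLY20} and \citet{C20} bound the dynamic regret on every interval. The dynamic statement needs its own proof, since optimal adaptive regret does not imply it on general domains \citep{WZZ26}.

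\subsection{Smoothed Online Convex Optimization (SOCO)}
\citet{DM19} obtain adaptive regret with switching cost for experts, building on the Discounted-Normal-Predictor of \citet{KP10}. That predictor remains in use, for instance for indicator switching costs \citep{MI26}. For convex losses and fixed comparators, \citet{ZCP22} give an alternative based on coin betting.

Adding an expert's own movement to its loss is an idea of \citet{ZJLY21} and \citet{ZWZ22}, who bound dynamic regret on the whole horizon. For strongly convex losses, \citet{LZ26} double this penalty inside a fixed-share algorithm with one learning rate. The surplus and the curvature then absorb the movement caused by reweighting. Our toll also overcharges the experts, but it needs no curvature and works for all learning rates at once.

\subsection{Prod with Multiple Learning Rates}
The Prod update comes from \citet{CMS07}, and its version with one learning rate per expert from \citet{GSE14}. \citet{DGS15} apply such weights to sleeping experts and bound the growth of the total weight. Keeping weights away from zero is a classical device for tracking \citep{LW94,HW98}. Our meta-algorithm combines these ideas. Sharing a learning rate between an expert and its weight goes back at least to MetaGrad \citep{EK16}, and loss corrections proportional to the learning rate appear in \citet{CLW21}.

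What we add is the observation that these devices already control the switching cost, for two reasons.
\begin{itemize}
\item A floor on the \emph{unnormalized} weights gives a guarantee on every interval. Unlike waking or retiring an expert, it never increases the change of a weight.
\item The resulting movement bound is linear in $p_t$, with coefficients known in advance, so a constant toll cancels it.
\end{itemize}

\section{Main Results}
We first present the meta-algorithm, then apply it to OGD, and finally state the regret bounds.

\subsection{The Meta-algorithm}
Algorithm~\ref{alg:meta} is for prediction with $K$ experts, without switching cost.

\begin{algorithm}[ht]
\caption{Floored Prod}\label{alg:meta}
\begin{algorithmic}[1]
\REQUIRE Learning rates $\eta_1,\ldots,\eta_K$
\STATE Set $q_{1,i}=1$ for all $i$
\FOR{$t=1,\ldots,T$}
\STATE Output $p_{t,i}=\eta_iq_{t,i}\big/\sum_j\eta_jq_{t,j}$ for all $i$
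\STATE Receive $\ell_t\in\R^K$, and let $b_{t,i}=\sum_jp_{t,j}\ell_{t,j}-\ell_{t,i}$
\STATE Set $q_{t+1,i}=\max\{1,\ q_{t,i}(1+\eta_ib_{t,i})\}$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
Suppose $0<\eta_i\le2^{-i-1}$ and $|\ell_{t,i}-\ell_{t,j}|\le2$ for all $t,i,j$. Then, for every expert $i$ and every interval $[r,s]\subseteq[T]$ of length $\tau$,
\begin{equation}\label{eqn:meta}
\sum_{t=r}^sb_{t,i}\le\frac{\log(K+T)}{\eta_i}+4\eta_i\tau .
\end{equation}
Moreover, in every round,
\begin{equation}\label{eqn:stable}
|q_{t+1,i}-q_{t,i}|\le2\eta_iq_{t,i}.
\end{equation}
\end{theorem}
\noindent\textbf{Remark:} Both bounds for expert $i$ involve only its own learning rate. This is why all time scales can be aggregated in a single layer.

\subsection{OGD with Tolls}
The assumptions are those of \citet{ZJYY22}.
\begin{ass}\label{ass:convex}
Each $f_t$ is convex on the nonempty closed convex set $\W\subseteq\R^d$.
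\end{ass}
\begin{ass}\label{ass:grad}
$\|\nabla f_t(\w)\|\le G$ for all $\w\in\W$ and $t\in[T]$.
\end{ass}
\begin{ass}\label{ass:diam}
$\|\w-\w'\|\le D$ for all $\w,\w'\in\W$.
\end{ass}

Let $\Pi_\W$ be the Euclidean projection onto $\W$, and set
\begin{equation}\label{eqn:param}
K=\lfloor\log_4T\rfloor+1,\qquad \eta_i=\frac{2^{-i-1}}{1+\lambda},\quad i\in[K].
\end{equation}
Algorithm~\ref{alg:main} averages $K$ copies of OGD. The loss of copy $i$ is its linearized hitting cost plus the \emph{toll} $3\lambda\eta_i$. The last point $\w_{T+1}$ is defined by the same averaging formula as the others.

\begin{algorithm}[ht]
\caption{OGD with tolls}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:meta} with the rates (\ref{eqn:param}), and pick any $\x_1^1,\ldots,\x_1^K\in\W$
\FOR{$t=1,\ldots,T$}
\STATE Get $p_t$ from Algorithm~\ref{alg:meta}, play $\w_t=\sum_ip_{t,i}\x_t^i$, and observe $\g_t=\nabla f_t(\w_t)$
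\STATE Send the losses $\ell_{t,i}=\langle\g_t,\x_t^i\rangle/(GD)+3\lambda\eta_i$ to Algorithm~\ref{alg:meta}
\STATE Set $\x_{t+1}^i=\Pi_\W[\x_t^i-\eta_i(D/G)\g_t]$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every toll lies in $[0,1]$, and $|\langle\g_t,\x_t^i-\x_t^j\rangle|\le GD$. Hence $|\ell_{t,i}-\ell_{t,j}|\le2$, and Theorem~\ref{thm:meta} applies. The next lemma says that the average toll covers the switching cost.

\begin{lemma}\label{lem:move}
In every round, Algorithm~\ref{alg:main} satisfies $\|\w_t-\w_{t+1}\|\le3D\sum_ip_{t,i}\eta_i$.
\end{lemma}

For the individual copies we use the standard bound of \citet{Z03}, which we also prove below.

\begin{lemma}\label{lem:ogd}
Let $\x_1\in\W$ and $\x_{t+1}=\Pi_\W[\x_t-\eta(D/G)\g_t]$, where $\eta>0$ and the $\g_t$ are any vectors of norm at most $G$. For every interval $[r,s]$ of length $\tau$ and all $\bu_r,\ldots,\bu_s\in\W$,
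\[
\sum_{t=r}^s\langle\g_t,\x_t-\bu_t\rangle\le GD\left(\frac{1+2P_{r,s}/D}{2\eta}+\frac{\eta\tau}{2}\right).
\]
\end{lemma}

\subsection{Theoretical Guarantees}
A single theorem covers both adaptive and dynamic regret.

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $\lambda\ge0$. Under Assumptions~\ref{ass:convex}--\ref{ass:diam}, Algorithm~\ref{alg:main} satisfies
\[
R_{r,s}\le7GD\sqrt{(1+\lambda)\,\tau\,\big(\log(4T)+P_{r,s}/D\big)}
\]
for every interval $[r,s]\subseteq[T]$ of length $\tau$ and all $\bu_r,\ldots,\bu_s\in\W$.
\end{theorem}

\begin{corollary}\label{cor:source}
If in addition $T\ge e$, then
\[
R_{r,s}\le16\,GD\max(\sqrt\lambda,1)\sqrt{\tau(1+2P_{r,s}/D)\log T}.
\]
In particular, Algorithm~\ref{alg:main} satisfies (\ref{eqn:source}) for both fixed and moving comparators.
\end{corollary}
\noindent\textbf{Remark:} For bounded $\lambda$ and $P_{r,s}\ge D\log(4T)$, Theorem~\ref{thm:main} matches the lower bound of \citet[Theorem 2]{ZLZ18} up to a constant. If round $t$ is charged for $\|\w_t-\w_{t-1}\|$ instead, with $\w_0=\w_1$, then by Lemma~\ref{lem:move} the regret grows by at most $GD$.

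\medskip
The last result concerns the original algorithm, whose definition is recalled in Appendix~\ref{app:sogd}.

\begin{theorem}\label{thm:sogd}
Let $T\ge e$, and run smoothed OGD with the parameters of \citet{ZJYY22}, in any case where it is defined (that is, where it has at least one expert). Under Assumptions~\ref{ass:convex}--\ref{ass:diam}, it satisfies (\ref{eqn:source}) with $C=88$.
\end{theorem}

\section{Analysis}\label{sec:analysis}
Dividing all points by $D$ and all losses by $GD$, we assume from now on that $G=D=1$.

\subsection{Proof of Theorem~\ref{thm:meta}}
We have $|b_{t,i}|\le2$, so $|\eta_ib_{t,i}|\le2\eta_i\le1/2$. The map $y\mapsto\max\{1,y\}$ is $1$-Lipschitz and fixes $q_{t,i}\ge1$, which gives (\ref{eqn:stable}).

Since $q_{t,i}(1+\eta_ib_{t,i})\ge1-2\eta_i$, the floor adds at most $2\eta_i$ to weight $i$. Also, $\sum_i\eta_iq_{t,i}b_{t,i}$ is a multiple of $\sum_ip_{t,i}b_{t,i}=0$. Therefore
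\[
\sum_iq_{t+1,i}\le\sum_iq_{t,i}+\sum_i2\eta_i\le\sum_iq_{t,i}+1,
\]
and no weight ever exceeds $K+T$. Using $q_{r,i}\ge1$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
\[
\log(K+T)\ge\log\frac{q_{s+1,i}}{q_{r,i}}\ge\sum_{t=r}^s\log(1+\eta_ib_{t,i})\ge\eta_i\sum_{t=r}^sb_{t,i}-4\eta_i^2\tau ,
\]
which is (\ref{eqn:meta}).\qed

\subsection{Proof of Theorem~\ref{thm:main}}
By convexity, Lemma~\ref{lem:move} and the definition of $b_{t,i}$, we have for every $i$
\begin{align}
f_t(\w_t)+\lambda\|\w_t-\w_{t+1}\|-f_t(\bu_t)
&\le\langle\g_t,\w_t-\bu_t\rangle+3\lambda\sum_jp_{t,j}\eta_j\label{eqn:round}\\
&=b_{t,i}+3\lambda\eta_i+\langle\g_t,\x_t^i-\bu_t\rangle.\notag
\end{align}
Put $A=\log(4T)+P_{r,s}\ge1$. Summing over $[r,s]$, and using (\ref{eqn:meta}), Lemma~\ref{lem:ogd} and $K\le T$, gives
\begin{equation}\label{eqn:all}
R_{r,s}\le\frac{\log(2T)+\frac12+P_{r,s}}{\eta_i}+\Big(\frac92+3\lambda\Big)\eta_i\tau\le\frac{A}{\eta_i}+5(1+\lambda)\eta_i\tau .
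\end{equation}

\paragraph{Short Intervals}
Suppose $\tau\le(1+\lambda)A$. The right side of (\ref{eqn:round}) is at most $2$, so $R_{r,s}\le2\tau\le2\sqrt{(1+\lambda)\tau A}$.

\paragraph{Long Intervals}
Suppose $\tau>(1+\lambda)A$, and let $\theta=\sqrt{A/((1+\lambda)\tau)}$. Since $2^K\ge\sqrt T$,
\[
\eta_1=\frac1{4(1+\lambda)}>\frac\theta4,\qquad \eta_K\le\frac1{2(1+\lambda)\sqrt T}\le\frac\theta2 .
\]
Consecutive rates differ by a factor of $2$, so some $\eta_i$ lies in $[\theta/4,\theta/2]$. For this $i$, (\ref{eqn:all}) gives $R_{r,s}\le(4+\frac52)\sqrt{(1+\lambda)\tau A}$.\qed

\subsection{Proof of Corollary~\ref{cor:source}}
When $\log T\ge1$, we have $\log(4T)+P_{r,s}\le2.4(1+2P_{r,s})\log T$. The claim follows from $1+\lambda\le2\max(\lambda,1)$ and $7\sqrt{4.8}<16$.\qed

\subsection{Proof of Lemma~\ref{lem:move}}
The numbers $p_{t,i}\,q_{t+1,i}/q_{t,i}$ are proportional to $p_{t+1,i}$, so $\sum_ip_{t,i}\frac{q_{t+1,i}}{q_{t,i}}(\x_{t+1}^i-\w_{t+1})=0$. Consequently,
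\[
\w_{t+1}-\w_t=\sum_ip_{t,i}\left[(\x_{t+1}^i-\x_t^i)+\Big(\frac{q_{t+1,i}}{q_{t,i}}-1\Big)(\x_{t+1}^i-\w_{t+1})\right].
\]
The first term in the bracket has norm at most $\eta_i$, because projection is nonexpansive. The second has norm at most $2\eta_i$, by (\ref{eqn:stable}) and Assumption~\ref{ass:diam}.\qed

\subsection{Proof of Lemma~\ref{lem:ogd}}
Nonexpansiveness of the projection gives
\[
2\eta\langle\g_t,\x_t-\bu_t\rangle\le\|\x_t-\bu_t\|^2-\|\x_{t+1}-\bu_t\|^2+\eta^2 .
\]
All distances in $\W$ are at most $1$, so $\|\x_{t+1}-\bu_{t+1}\|^2-\|\x_{t+1}-\bu_t\|^2\le2\|\bu_t-\bu_{t+1}\|$ for $r\le t<s$. The sum of the right sides over $[r,s]$ is thus at most $1+2P_{r,s}+\eta^2\tau$.\qed

\section{Conclusion and Future Work}
When each expert and its weight move at the same rate, the switching cost of their average is bounded by a linear loss. A fixed toll then reduces SOCO to prediction with expert advice, where Prod with a floor gives the guarantee on every interval. This proves the bounds of \citet{ZJYY22} in a stronger form.

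Like theirs, our algorithm needs to know $T$, $\lambda$, $G$ and $D$. We have not reproduced the gradient-dependent bounds of \citet{JEQZ26} for time-varying switching weights, and it is natural to ask whether a time-varying toll gives an equally short proof of them.

\begin{thebibliography}{99}\small

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Chen et~al.(2021)]{CLW21}
L.~Chen, H.~Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.

\bibitem[Cutkosky(2020)]{C20}
A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.

\bibitem[Daniely et~al.(2015)]{DGS15}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

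\bibitem[Daniely and Mansour(2019)]{DM19}
A.~Daniely and Y.~Mansour. Competitive ratio versus regret minimization: Achieving the best of both worlds. In \emph{ALT}, 2019. arXiv:1904.03602.

\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem[Hazan and Seshadhri(2007)]{HS07}
E.~Hazan and C.~Seshadhri. Adaptive algorithms for online decision problems. \emph{Electronic Colloquium on Computational Complexity}, TR07-088, 2007.

\bibitem[Herbster and Warmuth(1998)]{HW98}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32:151--178, 1998.

\bibitem[Jacobsen et~al.(2026)]{JEQZ26}
A.~Jacobsen, E.~Esposito, H.~Qiu, and M.~Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

\bibitem[Jun et~al.(2017)]{JOWW17}
K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett. Improved strongly adaptive online learning using coin betting. In \emph{AISTATS}, 2017.

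\bibitem[Kapralov and Panigrahy(2010)]{KP10}
M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. arXiv:1008.3672, 2010.

\bibitem[Li and Zhang(2026)]{LZ26}
H.~Li and L.~Zhang. Smoothed online learning with strongly convex losses. arXiv:2612.24094, 2026.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108:212--261, 1994.

\bibitem[Mhaisen and Iosifidis(2026)]{MI26}
N.~Mhaisen and G.~Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.

\bibitem[van Erven and Koolen(2016)]{EK16}
T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NIPS}, 2016.

\bibitem[Wang et~al.(2026)]{WZZ26}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

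\bibitem[Zhang et~al.(2018)]{ZLZ18}
L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.

\bibitem[Zhang et~al.(2020)]{ZLY20}
L.~Zhang, S.~Lu, and T.~Yang. Minimizing dynamic regret and adaptive regret simultaneously. In \emph{AISTATS}, 2020.

\bibitem[Zhang et~al.(2021)]{ZJLY21}
L.~Zhang, W.~Jiang, S.~Lu, and T.~Yang. Revisiting smoothed online learning. In \emph{NeurIPS}, 2021. arXiv:2102.06933.

\bibitem[Zhang et~al.(2022a)]{ZJYY22}
L.~Zhang, W.~Jiang, J.~Yi, and T.~Yang. Smoothed online convex optimization based on Discounted-Normal-Predictor. In \emph{NeurIPS}, 2022. arXiv:2205.00741.

\bibitem[Zhang et~al.(2022b)]{ZCP22}
Z.~Zhang, A.~Cutkosky, and I.~Ch. Paschalidis. Adversarial tracking control via strongly adaptive online learning with memory. In \emph{AISTATS}, 2022. arXiv:2102.01623.

\bibitem[Zhao et~al.(2022)]{ZWZ22}
P.~Zhao, Y.-X. Wang, and Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. In \emph{AISTATS}, 2022.

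\bibitem[Zinkevich(2003)]{Z03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:sogd}}\label{app:sogd}
The integral potential below is that of \citet{KP10} and \citet{DM19}, and the passage along the chain follows \citet{ZJYY22}. The shortcut is in Lemma~\ref{lem:dnp}. We bound the slope of the confidence function using \emph{both} ends of a step, and the excess telescopes. This removes the need for the derivative estimate of \citet{DM19}, and a single inequality then handles both experts and the conservative update.

We keep $G=D=1$, and write $\mu=1/\max(\sqrt\lambda,1)$ and $L=\log T\ge1$.

\paragraph{The Predictor}
Given $n$, let
\[
\tilde\phi(z)=\frac1T\sqrt{\frac n8}\,\erf\Big(\frac z{\sqrt{8n}}\Big)e^{z^2/(16n)},\qquad
\phi(z)=\Pi_{[0,1]}[\tilde\phi(z)],\qquad U=\tilde\phi^{-1}(1),
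\]
where $\erf(z)=\frac2{\sqrt\pi}\int_0^ze^{-y^2}dy$. (The proof is also valid without the factor $2/\sqrt\pi$.) Starting from $z_1=0$, the predictor outputs $\alpha_t=\phi(z_t)$, receives $b_t$, and sets $z_{t+1}=(1-1/n)z_t+\tilde b_t$. Here $\tilde b_t=0$ if $z_t<0$ and $b_t\le0$, or if $z_t>U$ and $b_t\ge0$. Otherwise $\tilde b_t=b_t$.

\begin{lemma}\label{lem:dnp}
Suppose $32L/\mu^2\le n\le T$ and $|b_t|\le\mu$ for all $t$. Then $|\alpha_{t+1}-\alpha_t|\le1.1\mu\sqrt{L/n}$. Moreover, for $c\in\{0,1\}$ and every interval $[r,s]\subseteq[T]$ of length $\tau$,
\[
\sum_{t=r}^s\Big((c-\alpha_t)b_t+\frac{|\alpha_{t+1}-\alpha_t|}\mu\Big)\le5\sqrt{nL}\,\Big(1+\frac{c\tau}n\Big).
\]
\end{lemma}

\begin{proof}
Since $\tilde\phi(4\sqrt{nL})=\sqrt{n/8}\,\erf(\sqrt{2L})>1$, we have $U\le4\sqrt{nL}\le\mu n/\sqrt2$, and so $U+\mu\le\mu n$. Because $\tilde b_t\ge0$ when $z_t<0$ and $\tilde b_t\le0$ when $z_t>U$, induction gives $z_t\in[-\mu,U+\mu]$. Hence $|z_{t+1}-z_t|\le2\mu$.

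Let $h(z)=z\phi(z)$, which is nonnegative and nondecreasing. The function $\phi$ is constant on each side of $[0,U]$, and differentiation gives $0\le\phi'\le\frac h{8n}+\frac1{4T}$ on $(0,U)$. The first claim follows, since $2\mu(\frac U{8n}+\frac1{4T})\le\mu(\sqrt{L/n}+\frac1{2n})\le1.1\mu\sqrt{L/n}$. It also follows that, between $z_t$ and $z_{t+1}$, the function $\phi$ is Lipschitz with constant
\[
M_t=\frac{h(z_t)+h(z_{t+1})}{8n}+\frac1{4T}.
\]
With $\Phi(z)=\int_0^z(\phi(y)-c)\,dy$, we therefore have
\[
\frac{|\alpha_{t+1}-\alpha_t|}\mu\le2M_t,\qquad
\Phi(z_{t+1})-\Phi(z_t)\le(\alpha_t-c)\Big(\tilde b_t-\frac{z_t}n\Big)+2M_t .
\]
If $\tilde b_t\ne b_t$, then either $\alpha_t=0$ and $b_t\le0$, or $\alpha_t=1$ and $b_t\ge0$. So $(c-\alpha_t)b_t\le(c-\alpha_t)\tilde b_t$ in every round. Adding the last three inequalities gives
\[
(c-\alpha_t)b_t+\frac{|\alpha_{t+1}-\alpha_t|}\mu\le\Phi(z_t)-\Phi(z_{t+1})+\frac{h(z_{t+1})-h(z_t)}{2n}+\frac{cz_t}n+\frac1T .
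\]
As $\Phi$ is $1$-Lipschitz, the sum over $[r,s]$ is at most $(U+2\mu)+\frac\mu2+\frac{c\tau}n(U+\mu)+1$. This proves the second claim, because $U+4\le5\sqrt{nL}$.
\end{proof}

\paragraph{Smoothed OGD}
The algorithm has $N=\lfloor\log_2(\mu^2T/(32L))\rfloor+1\ge1$ levels, with $n_i=2^{1-i}T$. Thus $32L/\mu^2\le n_N<64L/\mu^2$. Let $\x_t^i$ be the iterates of OGD with gradients $\nabla f_t(\x_t^i)$ and step size $\gamma_i=((1+2\lambda)n_i)^{-1/2}$. For a sequence $\y$, write $\Delta\y_t=\y_{t+1}-\y_t$ and $F_t(\y)=f_t(\y_t)+\lambda\|\Delta\y_t\|$. The algorithm plays $\bv_t^N$, where
\[
\bv_t^1=\x_t^1,\qquad \bv_t^i=(1-\alpha_t^i)\bv_t^{i-1}+\alpha_t^i\x_t^i\quad(i\ge2),
\]
and $\alpha_t^i$ is the output of the predictor with $n=n_i$ on the inputs $b_t^i=\frac\mu3\big(F_t(\bv^{i-1})-F_t(\x^i)\big)$.

\paragraph{Movement}
The triangle inequality gives
\begin{equation}\label{eqn:chain}
\|\Delta\bv_t^i\|\le(1-\alpha_t^i)\|\Delta\bv_t^{i-1}\|+\alpha_t^i\|\Delta\x_t^i\|+|\Delta\alpha_t^i|,
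\end{equation}
and $\lambda\|\Delta\x_t^i\|\le\lambda\gamma_i\le1/8$ since $n_i\ge32\lambda$. We claim that, for all $i$ and $t$,
\begin{equation}\label{eqn:slow}
\lambda\|\Delta\bv_t^i\|\le\frac18+1.1\lambda\mu\sum_{j=2}^i\sqrt{\frac L{n_j}}\le\frac18+\frac{1.1(2+\sqrt2)}{\sqrt{32}}<1 .
\end{equation}
The middle step sums a geometric series and uses $\lambda\mu^2\le1$. The first step holds for $i=1$. If it holds for $i-1$, then $|b_t^i|\le2\mu/3$, so Lemma~\ref{lem:dnp} applies at level $i$, and (\ref{eqn:chain}) gives it for $i$.

\paragraph{Regret}
Let $m=1+2P_{r,s}$. If $\tau/m<32L/\mu^2$, then (\ref{eqn:slow}) gives $R_{r,s}\le2\tau\le12\sqrt{\tau mL}/\mu$, as required. Otherwise some $k\in[N]$ satisfies $n_k/2<\tau/m\le n_k$, so that
\[
\sqrt{n_k}\le m\sqrt{n_k}\le\sqrt{2\tau m},\qquad \tau/\sqrt{n_k}\le\sqrt{\tau m}.
\]
By convexity, (\ref{eqn:chain}) and $\lambda\le1/\mu^2$, for $i\ge2$ and $c\in\{0,1\}$ we have
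\[
F_t(\bv^i)-(1-c)F_t(\bv^{i-1})-cF_t(\x^i)\le\frac3\mu\Big((c-\alpha_t^i)b_t^i+\frac{|\Delta\alpha_t^i|}\mu\Big).
\]
Take $c=1$ at level $k$ (if $k=1$, use $\bv^1=\x^1$ instead) and $c=0$ at all later levels. Summing and applying Lemma~\ref{lem:dnp},
\[
\sum_{t=r}^s\big(F_t(\bv^N)-F_t(\x^k)\big)\le\frac{15\sqrt L}\mu\Big((2+\sqrt2)\sqrt{n_k}+\frac\tau{\sqrt{n_k}}\Big)\le\frac{88}\mu\sqrt{\tau mL}.
\]
Finally, convexity, Lemma~\ref{lem:ogd} and $\|\Delta\x_t^k\|\le\gamma_k$ give
\[
\sum_{t=r}^s\big(F_t(\x^k)-f_t(\bu_t)\big)\le\frac{\sqrt{1+2\lambda}}2\Big(m\sqrt{n_k}+\frac\tau{\sqrt{n_k}}\Big)\le2\sqrt{(1+\lambda)\tau m}.
\]
The sum of the last two bounds is (\ref{eqn:source}) with $C=88$.\qed

\end{document}
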